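\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\inp}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\defeq}{\vcentcolon=}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Spin}{Spin}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

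\title{A Blaschke--Santal\'o inequality for subspaces and rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Blaschke--Santal\'o inequality on all real and complex Grassmannians and on the rotation groups $\SO(n)$, $n\ge3$. For rotations, it says that the Haar integrals of two nonnegative functions have product at most $1$ whenever $f(U)g(U')\det((U+U')/2)^{n-1}\le1$ for all $U,U'$. It is the limit of a family of sharp reversed Hardy--Littlewood--Sobolev inequalities with exponents $q\ge1$, whose extremal functions we determine for $1<q<\infty$. As a consequence, the two-set concentration inequality $\mu(A)\mu(B)\le e^{-\lambda d(A,B)^2/4}$ holds on each of these spaces, and on all its Cartesian powers, with $\lambda$ equal to the spectral gap. This is at least twice the constant supplied by Ricci curvature, and in each dimension no larger constant works for all powers. The proof is a symmetrization on the cones of simple multivectors and of pure spinors.
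\end{abstract}

\maketitle

\section{Introduction}

Since the work of Maxwell and Boltzmann on gases, Gaussian measures have been understood as limits of uniform measures on large spheres. Sengupta \cite{Sengupta} and Peterson--Sengupta \cite{PS} extended this picture to slices of spheres, obtaining the Gaussian Radon transform as a limit of spherical ones. Alam \cite{Alam} removed a nondegeneracy assumption from their theorem for bounded continuous functions. His main geometric step \cite[Theorem 3.2]{Alam} carries one slice onto a nearby slice by a small rotation, and shows that this hardly changes the integral of a bounded uniformly continuous function of finitely many coordinates.

To use such a step for randomly chosen slices, one has to answer the following question. How far apart can two families of subspaces, or two families of rotations, be when their measures are given? The standard answer goes back to Gromov--Milman \cite{GM} and uses curvature. On a compact connected manifold with Ricci curvature at least $\rho>0$, the normalized volume $\mu$ satisfies
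\begin{equation}\label{ricci}
\mu(A)\mu(B)\le e^{-\rho\, d(A,B)^2/4};
\end{equation}
see \cite{CMS} for this form. For spheres of large dimension, $\rho$ is asymptotic to the spectral gap, and \eqref{ricci} is essentially the right bound. For Grassmannians and rotation groups, the spectral gap is at least $2\rho$.

Gaussian limits in Gromov's sense were studied by Shioya--Takatsu \cite{ST} for Stiefel and Grassmann manifolds, and were recently obtained by Cacciatori--Shioya--Ursino--Yokota \cite{CSUY} for the classical groups. Such theorems describe sets of fixed measure as the dimension tends to infinity. We show that, on real and complex Grassmannians and on $\SO(n)$, one can replace $\rho$ in \eqref{ricci} by the spectral gap in every dimension and for sets of every size. The reason is an exact inequality that is invariant under a noncompact group much larger than the group of isometries. We fix some notation before stating it.

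\subsection{Notation and definitions}\label{notation}
Throughout, $M$ is one of the spaces below and $\mu$ is its invariant probability measure. All sets and functions are Borel. To each $M$ we attach its geodesic distance $d$, a kernel $\kappa\colon M\times M\to[0,1]$, and two numbers $N$ and $\lambda$.

\smallskip
\emph{Subspaces.} Let $\F$ be $\R$ or $\mathbb C$, let $\beta\defeq\dim_\R\F$, and let $1\le k\le n-1$. Then $M=\Gr_k(\F^n)$ is the set of $k$-dimensional subspaces of $\F^n$. If $\theta_1,\dots,\theta_k\in[0,\pi/2]$ are the principal angles between $E$ and $E'$, we put
\[
d(E,E')^2\defeq\sum_j\theta_j^2,\qquad \kappa(E,E')\defeq\prod_j\cos\theta_j,\qquad N\defeq\beta n,\qquad\lambda\defeq2\beta n.
\]

\emph{Rotations.} Let $M=\SO(n)$ with $n\ge3$, equipped with the Hilbert--Schmidt Riemannian metric, and let $\F=\R$. If $U^{-1}U'$ rotates $\lfloor n/2\rfloor$ orthogonal planes through the angles $\theta_j\in[0,\pi]$, we put
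\begin{gather*}
d(U,U')^2\defeq2\sum_j\theta_j^2,\qquad
\kappa(U,U')\defeq\det\Big(\frac{U+U'}2\Big)^{1/2}=\prod_j\cos\frac{\theta_j}2,\\
N\defeq2(n-1),\qquad\lambda\defeq\frac{n-1}2.
\end{gather*}

In each case $\lambda$ is the spectral gap of $M$. For comparison, the Ricci curvatures of $\Gr_k(\R^n)$, $\Gr_k(\mathbb C^n)$ and $\SO(n)$ are $n-2$, $2n$ and $(n-2)/4$. Since $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$, we have
\begin{equation}\label{gauss}
\kappa^N\le e^{-\lambda d^2/4}.
\end{equation}

We write $P_E$ for the orthogonal projection onto $E$, and $T^{-*}$ for the inverse of the adjoint of $T$. The notation $\|f\|_p=(\int f^p\,d\mu)^{1/p}$ is also used for $0<p<1$.

\begin{definition}
A \emph{dual pair} $(h,h^\circ)$ of functions on $M$ is a pair of the following form.
\begin{itemize}
\item For subspaces, $h(E)=\det(P_ES|_E)$ and $h^\circ(E)=\det(P_ES^{-1}|_E)$, where $S$ is a positive definite operator on $\F^n$.
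\item For rotations, $h(U)=\det(I+ZU)$ and $h^\circ(U)=\det(I-ZU)$, where $Z$ is a real $n\times n$ matrix with $\|Z\|_{\mathrm{op}}<1$.
\end{itemize}
\end{definition}

\subsection{Description of key results}
The classical Blaschke--Santal\'o inequality \cite{Santalo} bounds the product of the volumes of a symmetric convex body and its polar. In terms of radial functions, it says that even functions $f,g\ge0$ on $S^{n-1}$ with $f(x)g(y)|\inp xy|^n\le1$ have means whose product is at most $1$. This is the case $M=\Gr_1(\R^n)$ of our main result.

\begin{theorem}\label{BS}
Let $M$ be a real or complex Grassmannian, or $\SO(n)$ with $n\ge3$. If $f,g\colon M\to[0,\infty)$ satisfy $f(x)g(y)\kappa(x,y)^N\le1$ for all $x,y\in M$, then
\[
\int_Mf\,d\mu\int_Mg\,d\mu\le1.
\]
In particular, $\mu(A)\mu(B)\le\sup_{A\times B}\kappa^N$ for nonempty $A,B\subseteq M$. For every dual pair, equality in the functional inequality is attained by suitable multiples of $h^{-N/2}$ and $(h^\circ)^{-N/2}$. The functional inequality is false for every exponent larger than $N$.
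\end{theorem}

We obtain it by letting $q\to\infty$ in the following inequality.

\begin{theorem}\label{HLS}
Let $M$ be as above, let $1\le q<\infty$, and put $p\defeq N/(N+q)$ and $c_q\defeq\iint\kappa^q\,d\mu\,d\mu$. For all $f,g\ge0$ with $0<\|f\|_p,\|g\|_p<\infty$,
\begin{equation}\label{HLSeq}
\iint f(x)g(y)\kappa(x,y)^q\,d\mu(x)\,d\mu(y)\ge c_q\|f\|_p\|g\|_p.
\end{equation}
Equality holds if $f$ and $g$ are almost everywhere positive multiples of $h^{-(N+q)/2}$ and $(h^\circ)^{-(N+q)/2}$ for a dual pair. When $q>1$, there are no other cases of equality.
\end{theorem}

The consequence for concentration is as follows. We give $M^\ell$ the product measure $\mu^\ell$ and the distance defined by $d(x,y)^2=\sum_id(x_i,y_i)^2$.

\begin{theorem}\label{conc}
Let $M$ be as above. The following hold on $M^\ell$ for every $\ell\ge1$.
\begin{enumerate}[(i)]
\item If $f(x)+g(y)\le\frac\lambda4d(x,y)^2$ for all $x,y$, then $\int e^fd\mu^\ell\int e^gd\mu^\ell\le1$.
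\item If $F$ is $1$-Lipschitz and $t\in\R$, then $\iint e^{t(F(x)-F(y))}d\mu^\ell d\mu^\ell\le e^{t^2/\lambda}$.
\item For all nonempty sets $A$ and $B$, we have $\mu^\ell(A)\mu^\ell(B)\le e^{-\lambda d(A,B)^2/4}$.
\end{enumerate}
For each $M$, none of these statements holds for all $\ell$ with a larger constant in place of $\lambda$.
\end{theorem}

Thus the exponent $(n-2)d^2/16$ that \eqref{ricci} gives on $\SO(n)$ becomes $(n-1)d^2/8$. On $\Gr_k(\R^n)$, the exponent $(n-2)d^2/4$ becomes $nd^2/2$. Statement (i) is Maurey's property $(\tau)$ \cite{Maurey}. Section~\ref{sec:conc} also contains applications to the operator norm and to integrals over slices of spheres.

These results were known for projective spaces, including $\SO(3)\cong\Gr_1(\R^4)$. There Theorem~\ref{HLS} comes from the inequality of Lutwak--Zhang \cite{LZ}; see also \cite{LYZ}. The link between Santal\'o's inequality and concentration for symmetric subsets of the sphere was developed by Fradelizi--Gozlan--Sadeghi--Zugmeyer \cite{FGSZ}, following Fathi \cite{Fathi} and Kolesnikov \cite{Kolesnikov}. For powers of the chordal distance on a sphere, the analogue of Theorem~\ref{HLS} is the reversed Hardy--Littlewood--Sobolev inequality of Dou--Zhu \cite{DZ}. The covariance of the kernels $\kappa^q$ on Grassmannians under the linear group is also well known \cite{OP}. To our knowledge, the inequalities are new for $2\le k\le n-2$ and for $\SO(n)$ with $n\ge4$.

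The proof proceeds in four steps.
\begin{enumerate}[(i)]
\item In Section~\ref{sec:cone} we lift $M$ to a cone on which $\kappa$ is the modulus of an inner product. The cone is not convex in general. However, it has many fibrations by linear spaces, and its measure of homogeneity $N$ is Lebesgue measure along the fibers.
\item In Section~\ref{sec:sym} we symmetrize two measures on the cone simultaneously, moving them in orthogonal directions. This proves the inequalities.
\item In Section~\ref{sec:eq} we show that equality with $q>1$ forces each symmetrization to be a linear map. The linear algebra that identifies these maps is in Appendix~\ref{app}.
\item In Section~\ref{sec:conc} we deduce Theorem~\ref{conc} and the optimality of $N$.
\end{enumerate}
Step (ii) is modeled on the Meyer--Pajor proof \cite{MP} of Santal\'o's inequality. It is a version for measures of the fiber symmetrization of convex bodies \cite{McMullen,BGG}, with McCann's interpolation \cite{McCann} in place of Minkowski addition.

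Our method does not cover the unitary and symplectic groups, or exponents $q<1$. We do not classify the cases of equality for $q=1$ or in Theorem~\ref{BS}. Theorem~\ref{conc} concerns the symmetric forms of concentration, and we do not claim the corresponding one-sided bound for $F-\int F$.

\section{Disintegrating a cone along linear fibers}\label{sec:cone}

In this section we construct an inner product space $\V$ over $\F$, a compact homogeneous set $\Sigma\subseteq\V$ of unit vectors, and a map $\varpi\colon\Sigma\to M$ such that
\begin{equation}\label{lift}
|\inp xy|=\kappa(\varpi x,\varpi y)\qquad\text{for }x,y\in\Sigma.
\end{equation}
We then prove a disintegration formula for the cone over $\Sigma$.

For subspaces, let $\V=\Lambda^k\F^n$. Let $\Sigma$ consist of the products $v_1\wedge\dots\wedge v_k$ of orthonormal vectors, and let $\varpi$ send such a product to the span of its factors. Choosing principal vectors as factors gives \eqref{lift}.

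For rotations, let $\Cl_n$ be the real Clifford algebra in which $v^2=|v|^2$ for $v\in\R^n$. The ordered monomials $e_I$ form an orthonormal basis of $\Cl_n$. Left and right multiplications by a unit vector are self-adjoint isometries. Let $\V$ be the even part of $\Cl_n$, let $\Sigma=\Spin(n)$ be the group of even products of unit vectors, and put $\varpi(s)v=svs^{-1}$. For $s,t\in\Sigma$, the number $\inp st$ is the scalar part of $s^{-1}t$. In a suitable orthonormal basis,
\[
s^{-1}t=\pm\prod_j\Big(\cos\frac{\theta_j}2+\sin\frac{\theta_j}2\,e_{2j}e_{2j-1}\Big),
\]
and \eqref{lift} follows.

In both cases the invariant probability measure $\sigma$ on $\Sigma$ is mapped to $\mu$, and the fibers of $\varpi$ are the orbits of the scalars of modulus one. Since $\Sigma$ is a connected real analytic manifold that spans $\V$,
\begin{equation}\label{span}
\text{every subset of $\Sigma$ of positive measure spans $\V$.}
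\end{equation}
Define the cone $\cC\defeq\{rz:r\ge0,\ z\in\Sigma\}$ and the measure
\[
dm(rz)\defeq Nr^{N-1}\,dr\,d\sigma(z).
\]
The part of $\cC$ within distance $r$ of the origin has measure $r^N$.

\begin{definition}
For subspaces, a \emph{reflection} is an operator $\Lambda^k(I-2uu^*)$ on $\V$, where $u\in\F^n$ is a unit vector. For rotations, it is an operator $s\mapsto vsu$, where $u,v\in\R^n$ are unit vectors. Let $\cR$ consist of the reflections and their negatives.
\end{definition}

Each $R\in\cR$ is a self-adjoint isometry that preserves $\Sigma$ and $m$. When $R$ is clear from the context, $\V_\pm$ denote its eigenspaces and $\Pi_\pm$ the projections onto them.

The group generated by the reflections is transitive on $\Sigma$. For subspaces, this is because the maps $I-2uu^*$ generate a group containing $\SO(n)$ or $\mathrm{SU}(n)$, and $k<n$. For rotations, composing two reflections with the same $u$ gives $s\mapsto v'vs$, and these maps generate all left translations.

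We will use the disintegration of a sphere into slices (see, for instance, \cite[Proposition 4.1]{Sengupta}) in the following form. A uniform unit vector in $\R^i\times\R^j$ can be written as $(\cos\theta\,z',\sin\theta\,z'')$ with $\theta,z',z''$ independent. Here $z'$ and $z''$ are uniform unit vectors, and $\theta\in[0,\pi/2]$ has density proportional to $\cos^{i-1}\theta\sin^{j-1}\theta$.

\begin{proposition}\label{fibers}
Let $R\in\cR$. There are positive integers $N_\pm$ with $N_++N_-=N$, a compact set $\Sigma_+\subseteq\V_+$ of unit vectors with a probability measure $\sigma_+$, and a continuous family of linear subspaces $L_x\subseteq\V_-$ of real dimension $N_-$, indexed by $x\in\Sigma_+$, such that
\[
\cC=\{ax+y:a\ge0,\ x\in\Sigma_+,\ y\in L_x\}.
\]
Moreover, there is $c>0$ such that, for all $F\ge0$,
\begin{equation}\label{disint}
\int_\cC F\,dm=c\int_{\Sigma_+}\int_0^\infty\Big(\int_{L_x}F(ax+y)\,dy\Big)a^{N_+-1}\,da\,d\sigma_+(x).
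\end{equation}
\end{proposition}

\begin{proof}
We will show that $\Sigma$ consists of the vectors
\begin{equation}\label{join}
z=\cos\theta\,x+\sin\theta\,w,\qquad \theta\in[0,\pi/2],\quad x\in\Sigma_+,\quad w\in L_x,\quad|w|=1,
\end{equation}
and that the following hold when $z$ has law $\sigma$. The angle $\theta$ is independent of $(x,w)$ and has density proportional to $\cos^{N_+-1}\theta\sin^{N_--1}\theta$. Given $x$, the vector $w$ is uniform on the unit sphere of $L_x$.

This suffices. Indeed, with $a=r\cos\theta$ and $b=r\sin\theta$, the identity $N=N_++N_-$ gives
\[
r^{N-1}\cos^{N_+-1}\theta\,\sin^{N_--1}\theta\,dr\,d\theta=a^{N_+-1}b^{N_--1}\,da\,db,
\]
and $b^{N_--1}\,db\,dw$ is a constant multiple of Lebesgue measure on $L_x$.

\smallskip
\emph{Subspaces.} Let $R=\Lambda^k(I-2uu^*)$ and $H=u^\perp$. Then $\V_+=\Lambda^kH$ and $\V_-=u\wedge\Lambda^{k-1}H$. The elements of $\Sigma$ are exactly the products
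\[
z=(\cos\theta\,\eta+\sin\theta\,u)\wedge\omega,
\]
where $\omega$ is a unit simple $(k-1)$-vector in $H$ and $\eta\in H$ is a unit vector orthogonal to its factors. (If $k=1$, then $\omega$ is a scalar of modulus one.) With $E=\varpi z$, we have $\sin\theta=|P_Eu|$. For $0<\theta<\pi/2$ the representation is unique, since the first factor must be $P_Eu/|P_Eu|$.

By the disintegration of the sphere, $\theta$ has the required density with $N_+=\beta(n-k)$ and $N_-=\beta k$. The linear isometries of $H$, together with multiplication of $\omega$ by scalars of modulus one, preserve $\sigma$ and act transitively on the pairs $(\eta,\omega)$. Hence $(\eta,\omega)$ has the invariant law and is independent of $\theta$.

Put $x=\eta\wedge\omega$ and $w=u\wedge\omega$. Given $x$, invariance shows that $w$ is uniform on the unit sphere of
\begin{equation}\label{LGr}
L_x=u\wedge\Lambda^{k-1}(\varpi x),
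\end{equation}
which has real dimension $\beta k$. This proves the assertion for $R$. Given $w$, the vector $x$ is uniform on the unit sphere of $H\wedge\omega$, which has real dimension $\beta(n-k)$. This proves the assertion for $-R$.

\smallskip
\emph{Rotations.} Replacing $v$ by $-v$ shows that every element of $\cR$ is a reflection. After conjugating by a left translation, we may assume that $Rs=usu$. Let $H=u^\perp$. For $z\in\Spin(n)$, write
\[
\varpi(z)u=\cos2\theta\,u+\sin2\theta\,\eta,\qquad\eta\in H,\quad|\eta|=1.
\]
The rotation $\varpi(\cos\theta+\sin\theta\,\eta u)$ sends $u$ to the same vector. Therefore
\[
z=(\cos\theta+\sin\theta\,\eta u)\,x\qquad\text{with }x\in\Spin(H).
\]
Since $u$ commutes with $x$ and anticommutes with $\eta$, we have $x\in\V_+$ and $\eta ux\in\V_-$. So \eqref{join} holds with $\Sigma_+=\Spin(H)$ and
\begin{equation}\label{LSO}
L_x=\{\xi ux:\xi\in H\}.
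\end{equation}
Under $\sigma$, the vector $\varpi(z)u$ is uniform on the sphere. Thus $\eta$ is uniform and independent of $\theta$, whose density is proportional to $\sin^{n-2}2\theta$. By right invariance under $\Spin(H)$, the element $x$ is independent of $(\theta,\eta)$. The assertion follows with $N_+=N_-=n-1$.
\end{proof}

\section{Integrating convex functions of the inner product}\label{sec:sym}

Let $\cP$ be the set of compactly supported probability measures $\nu$ on $\cC$ with $\nu\le m$. Let $\nu_0\in\cP$ be the restriction of $m$ to the unit ball. For an even convex function $\phi\colon\F\to\R$, put
\[
\cE(\nu_1,\nu_2)\defeq\iint\phi(\inp xy)\,d\nu_1(x)\,d\nu_2(y).
\]
The goal of this section is to show that $(\nu_0,\nu_0)$ minimizes $\cE$ on $\cP\times\cP$, and to deduce the inequalities in Theorems~\ref{BS} and~\ref{HLS}.

\subsection{Moving a measure halfway to its reflection}
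We quote the following result. Its last assertion follows from the displacement convexity of the integral of the $r$th power of the density, on letting $r\to\infty$.

\begin{theorem}[Brenier \cite{Brenier}, McCann \cite{McCann}]\label{transport}
Consider two compactly supported probability measures on $\R^j$ with densities at most $c$. They have a unique coupling $(Y,Y')$ that minimizes $\E|Y-Y'|^2$. It satisfies $Y'=\nabla\psi(Y)$ for a convex function $\psi$, and $(Y+Y')/2$ has a density that is at most $c$.
\end{theorem}

\begin{lemma}\label{coupling}
Let $\nu\in\cP$ and $R\in\cR$. There are random vectors $X$ and $X'$, with laws $\nu$ and $R_*\nu$, such that $X-X'\in\V_-$ and the law of $\bar X\defeq(X+X')/2$ belongs to $\cP$. Moreover,
\begin{equation}\label{moment}
\E|\bar X|^2=\E|X|^2-\tfrac14\E|X-X'|^2.
\end{equation}
\end{lemma}

\begin{proof}
Choose orthonormal real bases of the spaces $L_x$ in a Borel way. By \eqref{disint}, up to a null set, $m$ becomes the product of a measure $m_+$ in the variable $b=ax\in\V_+$ and Lebesgue measure in a variable $y\in\R^{N_-}$. In these coordinates $R(b,y)=(b,-y)$.

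Let $\tau(b)$ be the density of the first marginal of $\nu$ with respect to $m_+$. Under both $\nu$ and $R_*\nu$, the conditional law of $y$ given $b$ has density at most $1/\tau(b)$. Draw $b$ from the common marginal, and then draw $(y,y')$ from the optimal coupling of these two conditional laws. This coupling depends measurably on $b$ by \cite[Corollary 5.22]{Villani}. Put $X=(b,y)$ and $X'=(b,y')$.

The midpoint $\bar X$ lies in $\cC$ because the fibers are linear spaces. By Theorem~\ref{transport}, its conditional density given $b$ is at most $1/\tau(b)$, so its law is at most $m$. Finally, \eqref{moment} is the parallelogram law, since $\E|X'|^2=\E|X|^2$.
\end{proof}

The next lemma is the key step. It uses $R$ for one measure and $-R$ for the other.

\begin{lemma}\label{key}
Let $\nu_1,\nu_2\in\cP$ and $R\in\cR$. Apply Lemma~\ref{coupling} to $(\nu_1,R)$ and to $(\nu_2,-R)$, obtaining independent pairs $(X,X')$ and $(Y,Y')$. Then
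\[
\E\,\phi(\inp{\bar X}{\bar Y})\le\cE(\nu_1,\nu_2).
\]
If $\phi$ is strictly convex and equality holds, then $\inp XY=\inp{X'}{Y'}$ almost surely.
\end{lemma}

\begin{proof}
In terms of the eigenspaces of $R$, we have $X-X'\in\V_-$ and $Y-Y'\in\V_+$. Hence $\inp{X-X'}{Y-Y'}=0$, which is equivalent to
\[
\inp{\bar X}{\bar Y}=\tfrac12\inp XY+\tfrac12\inp{X'}{Y'}.
\]
By independence, $\inp{X'}{Y'}$ has the law of $\inp{RX}{-RY}=-\inp XY$. Both assertions follow because $\phi$ is even and convex.
\end{proof}

\subsection{The minimizing pair}

\begin{theorem}\label{master}
For every even convex $\phi\colon\F\to\R$ and all $\nu_1,\nu_2\in\cP$, we have $\cE(\nu_1,\nu_2)\ge\cE(\nu_0,\nu_0)$.
\end{theorem}

\begin{proof}
Fix $r_0\ge1$, and let $\cP'$ consist of the elements of $\cP$ supported in the closed ball of radius $r_0$. The condition $\nu\le m$ is weakly closed, so $\cP'$ is weakly compact. The functional $\cE$ is continuous on $\cP'\times\cP'$. Among its minimizers, choose a pair $(\nu_1,\nu_2)$ for which
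\[
\int|x|^2\,d\nu_1(x)+\int|y|^2\,d\nu_2(y)
\]
is least. It is enough to prove the inequality for this pair.

Let $R\in\cR$, and use the notation of Lemma~\ref{key}. The laws of $\bar X$ and $\bar Y$ belong to $\cP'$ because the ball is convex. By Lemma~\ref{key}, they again minimize $\cE$. Our choice and \eqref{moment} then force $X=X'$ and $Y=Y'$. Since $\cR=-\cR$, both measures are invariant under every element of $\cR$.

The reflections generate a transitive group of isometries of $\Sigma$. Consequently $\nu_i$ is the law of $r_iz_i$, where $r_1,r_2,z_1,z_2$ are independent, $r_i\ge0$, and $z_i$ has law $\sigma$. The condition $\nu_i\le m$ gives $\mathbb P(r_i\le t)\le t^N$. Thus $r_i$ stochastically dominates the radius under $\nu_0$. For each $\zeta\in\F$, the function $t\mapsto\phi(t\zeta)$ is even and convex, and hence nondecreasing on $[0,\infty)$. Therefore
\[
\cE(\nu_1,\nu_2)=\E\,\phi(r_1r_2\inp{z_1}{z_2})\ge\cE(\nu_0,\nu_0).\qedhere
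\]
\end{proof}

\subsection{Returning to subspaces and rotations}\label{return}

\begin{proof}[Proof of \eqref{HLSeq}]
By monotone convergence and homogeneity, we may assume that $f$ and $g$ are bounded and $\|f\|_p=\|g\|_p=1$. Define
\[
K_f\defeq\{rz:z\in\Sigma,\ r\ge0,\ r^{N+q}\le f(\varpi z)\},\qquad\nu_f\defeq m|_{K_f}.
\]
Then $m(K_f)=\int f^p\,d\mu=1$, so $\nu_f\in\cP$. For $\phi(\zeta)=|\zeta|^q$, integration over the two radii and \eqref{lift} give
\begin{equation}\label{energy}
\cE(\nu_f,\nu_g)=p^2\iint f(x)g(y)\kappa(x,y)^q\,d\mu(x)\,d\mu(y).
\end{equation}
The constant function $1$ corresponds to $\nu_0$, so Theorem~\ref{master} yields \eqref{HLSeq}.
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem~\ref{BS}]
We may assume that $f$ and $g$ are bounded and that $\alpha\defeq\int f\,d\mu\int g\,d\mu$ is positive. Apply \eqref{HLSeq} to $f^{1+q/N}$ and $g^{1+q/N}$ to get
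\[
c_q\,\alpha^{1+q/N}\le\iint f(x)g(y)\big(f(x)g(y)\kappa(x,y)^N\big)^{q/N}d\mu(x)\,d\mu(y)\le\alpha.
\]
Thus $\alpha\le c_q^{-N/q}$. As $q\to\infty$, we have $c_q^{1/q}\to\max\kappa=1$, so $\alpha\le1$. For sets, take $f=1_A$ and $g=1_B/t$ with $t>\sup_{A\times B}\kappa^N$.
\end{proof}

\section{Finding the extremal functions}\label{sec:eq}

In this section we prove the statements about equality. We need the following facts, which are established in Appendix~\ref{app}.

\begin{proposition}\label{group}
There is a closed subgroup $\Gamma$ of $\SL(\V)$, stable under taking adjoints, with the following properties.
\begin{enumerate}[(a)]
\item Every $T\in\Gamma$ preserves $\cC$ and $m$.
\item Up to positive constant factors, the dual pairs are exactly the pairs given by $h(\varpi z)=|Tz|^2$ and $h^\circ(\varpi z)=|T^{-*}z|^2$ with $T\in\Gamma$.
\item Let $R$ be a reflection, and let $J\colon\V_+\to\V_-$ be an $\F$-linear map with $Jx\in L_x$ for all $x\in\Sigma_+$. Then $I+J\Pi_+\in\Gamma$.
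\end{enumerate}
\end{proposition}

By (a), the substitution $(\nu_1,\nu_2)\mapsto(T_*\nu_1,(T^{-*})_*\nu_2)$ preserves $\cP\times\cP$ and $\cE$. If $f(\varpi z)=|Tz|^{-(N+q)}$ and $g(\varpi z)=|T^{-*}z|^{-(N+q)}$, then it sends $(\nu_f,\nu_g)$ to $(\nu_0,\nu_0)$. By (b) and \eqref{energy}, every dual pair therefore gives equality in \eqref{HLSeq}.

Similarly, (a) shows that $|Tz|^{-N}$ and $|T^{-*}z|^{-N}$ have integral $1$ over $\Sigma$. They satisfy the hypothesis of Theorem~\ref{BS}, since $|\inp z{z'}|\le|Tz|\,|T^{-*}z'|$. So they give equality there too.

\begin{proof}[Proof that there are no other extremals when $q>1$]
Suppose that $\|f\|_p=\|g\|_p=1$ and that equality holds in \eqref{HLSeq}. Let $\phi(\zeta)=|\zeta|^q$.

\smallskip
\emph{Step 1: regularity.} Put $G(x)=\int\kappa(x,y)^qg(y)\,d\mu(y)$. Since $\int fG\,d\mu=c_q$, the function $G$ is finite on a set of positive measure. By \eqref{span}, there is a basis $(z_i)$ of $\V$ in $\Sigma$ with every $G(\varpi z_i)$ finite. The sum $\sum_i|\inp{z_i}z|^q$ has a positive minimum over $z\in\Sigma$, so $g$ is integrable. Hence $G$ is continuous, and it is positive by \eqref{span}.

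By H\"older's inequality, the functional $f_1\mapsto\int f_1G\,d\mu$ has a unique minimizer among $f_1\ge0$ with $\|f_1\|_p=1$, namely a multiple of $G^{-1/(1-p)}$. By \eqref{HLSeq}, $f$ is a minimizer. Thus we may take $f$, and likewise $g$, to be continuous and positive. This also shows that if one of them is constant, so is the other.

The set $K\defeq K_f$ is now compact and is the support of $\nu_f$. It satisfies $K=-K$ and contains a neighborhood of $0$ in $\cC$.

\smallskip
\emph{Step 2: normalization.} For $T\in\Gamma$, the sets $TK_f$ and $T^{-*}K_g$ come from another pair of continuous positive extremal functions. By \eqref{span}, there is $c>0$ with $\int|Tx|^2d\nu_f\ge c\|T\|^2$ for all $T$. As $\Gamma$ is closed in $\SL(\V)$, this integral attains its minimum on $\Gamma$. After replacing the pair, we may assume that
\begin{equation}\label{position}
\int|Tx|^2\,d\nu_f\ge\int|x|^2\,d\nu_f\qquad\text{for all }T\in\Gamma.
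\end{equation}
By Proposition~\ref{group}(b) and Step 1, it remains to show that $f$ is constant.

\smallskip
\emph{Step 3: the coupling is linear.} Fix a reflection $R$ and apply Lemma~\ref{key} to $(\nu_f,\nu_g)$. Equality holds there by Theorem~\ref{master}, so $\inp XY=\inp{X'}{Y'}$ almost surely. By independence, almost every value $(y,y')$ of $(Y,Y')$ satisfies
\[
\inp{X'}{y'}=\inp Xy\quad\text{almost surely}.
\]
By \eqref{span}, we can choose such values whose second components form a basis of $\V$. It follows that $X'=WX$ almost surely for a fixed $\F$-linear map $W$.

Comparing supports gives $WK=RK$. Thus $W$ is invertible and $W\cC=\cC$. Since $X'-X\in\V_-$, we can write
\[
W(x+y)=x+Jx+Dy\qquad(x\in\V_+,\ y\in\V_-),
\]
where $J$ and $D$ are linear maps into $\V_-$. The description of $\cC$ in Proposition~\ref{fibers} shows that $Jx\in L_x$ and $DL_x=L_x$ for all $x\in\Sigma_+$.

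For almost every $(a,x)$ with $a$ small, the fiber of $K$ over $ax$ contains a ball of $L_x$, and $y\mapsto aJx+Dy$ is the optimal map on that fiber. By Theorem~\ref{transport}, it is the gradient of a convex function there. Hence $D|_{L_x}$ is symmetric and positive semidefinite as a real operator, for almost every $x$. On the other hand,
\[
D(K\cap L_x)=RK\cap L_x=-(K\cap L_x)=K\cap L_x,
\]
and this set is a bounded neighborhood of $0$ in $L_x$. So every eigenvalue of $D|_{L_x}$ equals $1$. Therefore $W$ agrees with $I+J\Pi_+$ almost everywhere on $\cC$, and hence on all of $\V$.

\smallskip
\emph{Step 4: conclusion.} We have $\bar X=(I+\frac12J\Pi_+)X$, and this operator lies in $\Gamma$ by Proposition~\ref{group}(c). Thus \eqref{position} gives $\E|\bar X|^2\ge\E|X|^2$, and \eqref{moment} forces $X=X'$. So $RK=K$ for every reflection $R$. By transitivity, $f$ is constant. This completes the proof of Theorem~\ref{HLS}.
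\end{proof}

\section{Concentration with the optimal constant}\label{sec:conc}

In this section we prove Theorem~\ref{conc} and the last assertion of Theorem~\ref{BS}. The passage to products is Maurey's \cite{Maurey}, and the use of Sanov's theorem follows Gozlan \cite{Gozlan}.

\begin{proof}[Proof of Theorem~\ref{conc}]
For $\ell=1$, statement (i) follows from Theorem~\ref{BS} and \eqref{gauss}. For larger $\ell$, fix the first $\ell-1$ coordinates $x'$ and $y'$, and apply this case in the last coordinate. We get
\[
\log\int e^{f(x',\cdot)}d\mu+\log\int e^{g(y',\cdot)}d\mu\le\frac\lambda4d(x',y')^2,
\]
and (i) follows by induction. For (ii), take $f=tF-t^2/\lambda$ and $g=-tF$, and use $|t|d-t^2/\lambda\le\lambda d^2/4$. For (iii), apply (ii) to $F=d(\cdot,A)$ with $t=\lambda d(A,B)/2$.

These implications hold with any positive constant in place of $\lambda$. To prove optimality, we may therefore suppose that (iii) holds for all $\ell$ with a constant $\lambda'>0$, and show that $\lambda'\le\lambda$.

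There is a smooth function $\psi$ on $M$ with
\[
\int\psi\,d\mu=0,\qquad\int\psi^2\,d\mu=1,\qquad\int|\nabla\psi|^2\,d\mu=\lambda.
\]
For rotations, take $\psi=\sqrt n\,U_{11}$ and use $|\nabla U_{11}|^2=(1-U_{11}^2)/2$. For subspaces, center and normalize $b(E)=|P_Ee_1|^2$. Indeed, $|\nabla b|^2=4b(1-b)$, and $b$ has the beta distribution with parameters $\beta k/2$ and $\beta(n-k)/2$. For this distribution $\E\,b(1-b)=\frac{\beta n}2\operatorname{Var}b$.

For small $\epsilon>0$, let $\mu_\pm=(1\pm\epsilon\psi)\mu$. Let $w=W_2(\mu_+,\mu_-)$ be their quadratic Wasserstein distance. For $0<\delta<w/2$, let $A_\pm\subseteq M^\ell$ consist of the points whose empirical measure is at $W_2$-distance less than $\delta$ from $\mu_\pm$. Then $d(A_+,A_-)^2\ge\ell(w-2\delta)^2$. Sanov's theorem gives
\[
\liminf_{\ell\to\infty}\frac1\ell\log\mu^\ell(A_\pm)\ge-\Ent(\mu_\pm),
\]
where $\Ent$ denotes entropy relative to $\mu$. Letting $\ell\to\infty$ and then $\delta\to0$ in (iii), we obtain
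\[
\frac{\lambda'}4w^2\le\Ent(\mu_+)+\Ent(\mu_-)=\epsilon^2+O(\epsilon^4).
\]
In particular $w=O(\epsilon)$. Taylor's formula along geodesics, integrated against an optimal coupling, gives
\[
2\epsilon=\int\psi\,d\mu_+-\int\psi\,d\mu_-\le\|\nabla\psi\|_{L^2(\mu_-)}\,w+O(w^2)=\big(\sqrt\lambda+O(\epsilon)\big)w.
\]
Letting $\epsilon\to0$ in the last two displays yields $\lambda'\le\lambda$.
\end{proof}

If the functional inequality in Theorem~\ref{BS} held with an exponent $N'>N$, the same proof would give (iii) with the constant $\lambda N'/N$. This is impossible, so the proof of Theorem~\ref{BS} is complete.

The kernel $\kappa$ contains more information than \eqref{gauss}. For example, it gives the exact exponential rate for separation in the operator norm on a single copy of $\SO(n)$.

\begin{corollary}
Let $0<\delta<2$ and $n\ge3$. Suppose that $A,B\subseteq\SO(n)$ satisfy $\|U-U'\|_{\mathrm{op}}\ge\delta$ for all $U\in A$ and $U'\in B$. Then
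\[
\mu(A)\mu(B)\le(1-\delta^2/4)^{n-1}.
\]
For each fixed $\delta$, there are such sets with $\mu(A)\mu(B)=(1-\delta^2/4)^{n+o(n)}$ as $n\to\infty$.
\end{corollary}

\begin{proof}
We have $\|U-U'\|_{\mathrm{op}}=2\max_j\sin(\theta_j/2)$. Hence $\kappa^2\le1-\delta^2/4$ on $A\times B$, and Theorem~\ref{BS} applies. For the second assertion, take $A=\{U_{11}\ge\delta/2\}$ and $B=\{U_{11}\le-\delta/2\}$, and recall that $U_{11}$ has density proportional to $(1-t^2)^{(n-3)/2}$.
\end{proof}

Finally, we return to slices of spheres. The next statement allows any codimension, and the function may depend on all the coordinates.

\begin{corollary}
Let $F\colon\R^n\to\R$ be $1$-Lipschitz and let $1\le k\le n-1$. For $E\in\Gr_k(\R^n)$, let $\widehat F(E)$ be the mean of $F$ over $S^{n-1}(\sqrt n)\cap E$. If $E$ and $E'$ are independent with law $\mu$, then
\[
\mathbb P\big(|\widehat F(E)-\widehat F(E')|\ge t\big)\le2e^{-kt^2/2}\qquad\text{for all }t>0.
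\]
\end{corollary}

\begin{proof}
Fix two subspaces with principal vectors $(v_j)$ and $(v_j')$, and let $z$ be uniform on $S^{k-1}(\sqrt n)$. Then $\sum z_jv_j$ and $\sum z_jv_j'$ are uniform on the two slices. Their mean square distance is $\frac nk\sum|v_j-v_j'|^2\le\frac nk\sum\theta_j^2$. So $\widehat F$ is $\sqrt{n/k}$-Lipschitz. Now use Theorem~\ref{conc}(ii) with $\lambda=2n$, followed by Markov's inequality.
\end{proof}

\appendix
\section{Some results on linear maps preserving the cone}\label{app}

We prove Proposition~\ref{group}, treating the two families separately. We use two standard facts: a connected semisimple matrix group is closed in the special linear group, and it has a $KAK$ decomposition \cite[Chapter VII]{Knapp}.

\subsection{Subspaces}
Let $\Gamma=\{\Lambda^kQ:Q\in\SL(n,\F)\}$. This group preserves $\cC$ and is stable under adjoints.

A dilation of $\F^n$ by $t>0$ in the direction of a unit vector $u$ fixes the corresponding space $\V_+$ and multiplies $\V_-$ by $t$. By \eqref{disint}, it multiplies the measures of sets by $t^{\beta k}$. The singular value decomposition now gives (a).

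For $z\in\Sigma$ and $E=\varpi z$, we have $|(\Lambda^kQ)z|^2=\det(P_EQ^*Q|_E)$. Replacing $Q$ by $Q^{-*}$ inverts $Q^*Q$, which gives (b).

For (c), let $H=u^\perp$ have the orthonormal basis $e_1,\dots,e_{n-1}$, and let $\iota$ denote contraction. By \eqref{LGr}, each nonzero simple $x\in\Lambda^kH$ satisfies $Jx=u\wedge\iota_{\xi_x}x$ for a unique linear functional $\xi_x$ on the span of its factors.

Let $|I|=k-1$, and let $j,l\notin I$ be distinct. Put $x=e_j\wedge e_I$ and $x'=e_l\wedge e_I$. Their sum is also simple. Comparing the terms that contain $e_j$ or $e_l$ in $J(x+x')=Jx+Jx'$, we find
\[
\xi_x(e_i)=\xi_{x+x'}(e_i)=\xi_{x'}(e_i)\qquad\text{for all }i\in I.
\]
Any two $k$-element sets containing $i$ are joined by a chain of single exchanges that keep $i$. Thus $\xi_x(e_i)$ is the same for all basis monomials $x$ containing $e_i$. There is therefore one functional $\xi$ on $\F^n$, with $\xi(u)=0$, such that $J\Pi_+=u\wedge\iota_\xi$. Hence
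\[
I+J\Pi_+=\Lambda^k(I+u\otimes\xi)\in\Gamma.
\]

\subsection{Rotations}
Let $s\mapsto\hat s$ be the automorphism of $\Cl_n$ that changes the sign of vectors. The $2n$ operators $s\mapsto e_is$ and $s\mapsto\hat se_i$ anticommute. The first $n$ have square $I$, and the others have square $-I$. Their products of two distinct factors, restricted to $\V$, span a half-spin representation $\mathfrak h$ of $\mathfrak{so}(n,n)$. Explicitly, $\mathfrak h$ is spanned by the left and right multiplications by bivectors, which are skew-adjoint, and by the reflections, which are self-adjoint.

Let $\Gamma$ be the connected group with Lie algebra $\mathfrak h$. It is stable under adjoints. Put $R_is=e_ise_i$; these reflections commute. The $KAK$ decomposition says that the elements of $\Gamma$ are the products
\[
T=O_1\exp\Big(\sum_it_iR_i\Big)O_2,\qquad t_i\in\R,
\]
where $O_1$ and $O_2$ are maps of the form $s\mapsto s_1ss_2$ with $s_1,s_2\in\Spin(n)$.

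The maps $O_1$ and $O_2$ preserve $\cC$ and $m$. The map $\exp(tR_i)$ multiplies the eigenspaces of $R_i$ by $e^{\pm t}$. It preserves $\cC$ and $m$ by Proposition~\ref{fibers}, because $N_+=N_-$. This proves (a).

For $z\in\Spin(n)$ and $U=\varpi z$, we have
\[
\Big\langle\Big(\prod_{i\in I}R_i\Big)z,z\Big\rangle=\inp{e_Ize_I^{-1}}z=\inp{e_I}{ze_Iz^{-1}}=\det(U_{ij})_{i,j\in I}.
\]
Expanding $\prod_i(\cosh2t_i+\sinh2t_i\,R_i)$ therefore gives
\[
\Big|\exp\Big(\sum_it_iR_i\Big)z\Big|^2=\Big(\prod_i\cosh2t_i\Big)\det(I+ZU),\qquad Z=\operatorname{diag}(\tanh2t_i).
\]
The factor $O_2$ multiplies $Z$ by arbitrary rotations on both sides. This produces exactly the matrices of operator norm less than $1$, since the $t_i$ may have either sign. Passing from $T$ to $T^{-*}$ changes the signs of the $t_i$, and hence the sign of $Z$. This proves (b).

For (c), conjugation by a left translation reduces us to $Rs=usu$. Let $e_1,\dots,e_{n-1}$ be an orthonormal basis of $H=u^\perp$. The even monomials $e_I$ in these vectors form a basis of $\V_+$. By \eqref{LSO}, each nonzero multiple $x$ of an element of $\Spin(H)$ satisfies $Jx=\xi_xxu$ for a unique $\xi_x\in H$.

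Apply this to $x=e_I$, to $x'=e_je_le_I$ with $j\ne l$, and to their sum, which lies in $\sqrt2\,\Spin(H)$. Linearity of $J$ gives
\[
\xi_x+\xi_{x'}e_je_l=\xi_{x+x'}(1+e_je_l).
\]
For $i\ne j,l$, comparison of the coefficients of $e_i$ and of $e_ie_je_l$ shows that $\xi_x$ and $\xi_{x'}$ have the same $i$th coordinate. By repeating such changes of $I$, we see that the $i$th coordinate of $\xi_{e_I}$ depends only on whether $i\in I$. Write it as $a_i+b_i$ when $i\notin I$ and as $a_i-b_i$ when $i\in I$. This defines $a,b\in H$.

The vector $e_i$ commutes with $e_I$ in the first case and anticommutes with it in the second. Hence $Jx=(ax+xb)u$ for all $x\in\V_+$. Since $\Pi_+s=(s+usu)/2$, we obtain
\[
J\Pi_+s=\tfrac12\,(asu+aus+sbu-usb).
\]
Thus $J\Pi_+\in\mathfrak h$. Its square is zero, so $I+J\Pi_+=\exp(J\Pi_+)\in\Gamma$. This completes the proof of Proposition~\ref{group}.

\end{document}
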